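# Hill Climbing with Few Checkpoints: Tight Bounds on the Measurement Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The QOG algorithm of Osogami and Kato selects a nearly best system configuration while measuring each candidate in one uninterrupted run, so it needs no checkpoints. They suggest carrying this feature over to hill climbing. We determine, up to constant factors, how far that can succeed in the worst case.

Suppose that each configuration has at most $D$ neighbors, the mean performances span at most $T\delta$, and samples are independent and normal with variance at most a known $\sigma^2$. The goal is to select, with probability $1-\alpha$, a configuration that no neighbor beats by $\delta$. If each configuration may be measured in at most $r$ runs, the optimal worst-case expected number of samples is

$$
\Theta\left(\frac{\sigma^2}{\delta^2}\,D\left(T\ln^{(r)}\frac{\min\{D,T\}}{\alpha}+\ln\frac1\alpha\right)\right),
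$$

where $\ln^{(r)}$ is the $r$-fold logarithm, truncated below at one. This holds with absolute constants for $D\ge65$, $T\ge4$, $e^{-D}\le\alpha\le1/4$, and $\delta\le\sigma/2$. Thus each checkpoint allowed per configuration applies one more logarithm to the overhead. The lower bound covers every way of guessing at the performance, and it holds for unimodal systems.

**Keywords:** Configuration parameters, Hill climbing, Checkpoints, Ranking and selection, Lower bounds.

## 1. INTRODUCTION

### Motivation

A tuning algorithm can save time by measuring a configuration briefly and returning to it only when necessary. On a real system, returning requires a checkpoint or another warmup. Osogami and Kato [15] avoid both with Quick Optimization via Guessing (QOG). QOG measures each of $k$ configurations once, in an order suggested by regression, and compares it with the stored estimate of a provisional best. Each comparison may err with probability $\alpha/(k-1)$. With known variances, this Bonferroni correction makes a close comparison cost on the order of $(\sigma^2/\delta^2)\ln(k/\alpha)$ samples.

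For selection from a list, the correction is now known to be unnecessary. Jin, Huang, Tang, and Xiao [12] measure each configuration once and, for samples in $[0,1]$, use $O(k\delta^{-2}\ln(1/\alpha))$ samples in expectation. Checkpoints cannot improve this worst-case order.

Large configuration spaces cannot be measured exhaustively, however. The conclusion of [15] therefore proposes combining QOG with search techniques such as hill climbing. An earlier method of Osogami and Itoko [14] reduces both the number and the length of the measurements, but it needs checkpoints. In view of [12], one might expect that hill climbing can also do without them at no loss. We show that it cannot, and we determine the loss for every number of checkpoints per configuration.

### Related work

Hong and Nelson [11] select from a list with at most one checkpoint per configuration. Assadi and Wang [3] study selection with few stored arms. Our test of a single configuration uses blocks of growing size, as in [3, 12], and compares them with a stored estimate, as in [12, 15].

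Hill climbing has been applied to application servers [16]. Greiner's PALO algorithm [10] finds an approximate local optimum with high probability. It alternates among the neighbors of the current solution and divides the error probability over all neighbors and iterations. The same division gives a simple bound of $O((\sigma^2/\delta^2)DT\ln(DT/\alpha))$ without checkpoints. Unrestricted repetition of noisy queries often removes such logarithms [8]. We know of no earlier lower bound for local search that accounts for the number of runs per configuration.

Iterated logarithms also arise when the number of *rounds* of adaptivity is limited [1, 9], and noiseless local search has been studied under that limit [5]. Our algorithms are fully adaptive, so those bounds do not apply. Boczkowski et al. [4] search trees with permanently faulty advice, but there the searcher does not choose the accuracy.

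Our hard system hides an ascending path, as is usual since Aldous [2], and it rewards a correct prefix, like the LeadingOnes function [6]. Our algorithm borrows two devices from differential privacy: added noise with an exponential tail [7] and random stopping [13].

### Summary of contributions

Under the conditions stated in the abstract, we prove matching lower and upper bounds.

The lower bound shows that a correction like QOG's cannot be removed from hill climbing. For fixed $\alpha$ and $T\ge D$, the time per neighbor and step must grow as $\ln D$ without checkpoints, and as $\ln\ln D$ with one checkpoint per configuration. It is bounded only with $\log^*D-O(1)$ checkpoints per configuration. The bound applies to all algorithms, including those that jump to distant configurations.

The upper bound shows that no further correction is needed for the length of the search. Even without checkpoints, $O((\sigma^2/\delta^2)\ln(D/\alpha))$ samples per neighbor and step suffice, however large $T$ is. At this accuracy a long search can make many mistakes, and none of them can be measured again. We show how to keep them from affecting the selection.

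Section 2 states the bounds and the algorithm. Section 3 constructs the hard system, and Section 4 gives the proofs.

## 2. HILL CLIMBING WITH FEW CHECKPOINTS

### 2.1 Bounds on the measurement time

The configurations are the vertices of a known finite undirected graph of maximum degree at most $D$. Samples are independent, and those from configuration $u$ are normal with mean $\mu_u$ and variance at most $\sigma^2$. The means are unknown and satisfy $\max_u\mu_u-\min_u\mu_u\le T\delta$. A configuration $v$ is *locally best* if $\mu_v>\mu_w-\delta$ for every neighbor $w$.

An algorithm knows $D,T,\delta,\sigma$, and $\alpha$. It may randomize, and it may choose each sample from any configuration using all previous samples. It is *valid* if, for every such system, it stops almost surely and selects a locally best configuration with probability at least $1-\alpha$. Its *measurement time* is its number of samples.

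A *run* is a maximal sequence of consecutive samples from one configuration. An *$r$-run algorithm* uses at most $r$ runs for each configuration, and hence at most $r-1$ checkpoints for each. A new measurement after a fresh warmup also counts as a run.

Throughout, $r\ge1$, $D$, and $T$ are integers, and

$$
D\ge65,\qquad T\ge4,\qquad e^{-D}\le\alpha\le\tfrac14,\qquad 0<\delta\le\sigma/2. \tag{1}
$$

Let $\ln^{(0)}x=x$ and $\ln^{(r)}x=\max\{1,\ln(\ln^{(r-1)}x)\}$. Define

$$
m=\min\{D,T\},\qquad \Lambda=\ln\frac m\alpha,\qquad
\Psi_r=\frac{\sigma^2}{\delta^2}\,D\left(T\ln^{(r)}\frac m\alpha+\ln\frac1\alpha\right).
$$

Note that $1<\Lambda\le2D$. All constants hidden in $O$, $\Omega$, and $\Theta$ are absolute. In particular, they do not depend on $r$.

**THEOREM 1.** *Under (1), there is a tree of maximum degree $D$ on which every valid $r$-run algorithm has expected measurement time $\Omega(\Psi_r)$ for some system. This holds even if all variances are known to equal $\sigma^2$.*

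**THEOREM 2.** *Under (1), on every graph of maximum degree at most $D$, the algorithm of Section 2.2 is a valid $r$-run algorithm with expected measurement time $O(\Psi_r)$.*

Both theorems are proved in Section 4.

### 2.2 The PHC algorithm

We call our algorithm Patient Hill Climbing (PHC). It keeps a provisional best $v$ and a threshold $\theta$ that estimates $\mu_v$. It can test a configuration once at each of $r$ levels of accuracy.

Let $h_r=\Lambda$ and $h_\ell=\ln h_{\ell+1}$ for $\ell<r$. If necessary, first reduce $r$ to the largest value for which $h_1\ge1$. Then $h_1\le e\ln^{(r)}(m/\alpha)$ for the original $r$. Also $h_{\ell+1}\ge2h_\ell$, so $h_\ell\ge2^{\ell-1}$ and $r\le D$. Set

$$
\gamma=\frac{\delta}{16},\qquad \gamma_r=\gamma,\qquad \gamma_\ell=2^{-\ell}\gamma\ \ (\ell<r),
$$

$$
a_1=2\gamma,\qquad a_{\ell+1}=a_\ell+3\gamma_\ell,\qquad
b_\ell=\left\lceil 32h_\ell\sigma^2/\gamma_\ell^2\right\rceil .
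$$

Observe that $a_{r+1}\le8\gamma$.

The *trial* $(u,\ell)$ against $\theta$ takes place within one run. It first draws a *bonus* $\xi$ from the exponential distribution with mean $\gamma_\ell/(4D)$. Then, for $i=0,\dots,\lceil\log_8D\rceil$, it collects a block of $8^ib_\ell$ new samples from $u$. The $i$-th *reading* is the block mean plus $\xi$. The trial stops and *fails* as soon as a reading is below its *bar*,

$$
\theta+a_\ell+(1+2^{-i})\gamma_\ell .
$$

If no reading is below its bar, the trial *succeeds*. The reading of the last block is called its *score*.

Let $B(v,j)$ be the set of configurations within distance $j$ of $v$. Let $\varphi_j=\min\{1,D^{2j}/T\}$ for $j\ge1$, with $\varphi_0=0$ and $\varphi_\infty=1$. Figure 1 gives the algorithm.

```
01. Let θ = −∞, and call Try(u, 1) for an arbitrary u.
02. repeat
03.    Draw a radius ρ ≥ 1 with Pr(ρ ≤ j) = φ_j.
04.    List trials in the following order.
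05.      Inner phase ℓ = 1,...,r: (u, ℓ) for all u in B(v,1).
06.      Outer phase j = 2,...,ρ: (u, ℓ) for all u at distance j
                                  from v and all ℓ ≤ r.
07.    Call Try on the listed trials until a call changes θ.
08. until no call in line 07 changed θ
09. Select v.

Try(u, ℓ):
10. If trial (u, ℓ) has already been performed, return.
11. Perform it against θ. On success, let v = u and θ = its score.
12. Pick at most one neighbor w of u, each with probability D^(−5).
13. If w was picked, call Try(w, r).
```

**Figure 1:** The PHC algorithm.

A trial performed through line 13 is a *probe*. Since no trial is repeated, PHC terminates and is an $r$-run algorithm.

### 2.3 Intuitions

The inner phases make use of checkpoints. A cheap scan usually finds an improvement, so the expensive scans are rarely needed.

The random radius protects against a better neighbor $w$ that has been rejected for good. If nothing within distance $j$ of $v$ is accepted, then nothing within distance $j-1$ of $w$ would have been accepted after a move to $w$. For $j\ge2$, PHC would then have stopped at $w$, with a probability at most $D^2$ times smaller. Mistaken stops can thus be charged to stops at other configurations, whose probabilities sum to at most one. This replaces the union bound over the steps.

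The bonus and the probes allow a similar charge when $\theta$ overestimates $\mu_v$. They make it much more likely that the better neighbor receives such an overestimate instead.

## 3. A SYSTEM THAT IS HARD TO TUNE

### 3.1 Settings

Let $q=D-1$ and $n=\lfloor T/4\rfloor$. The system has $2n$ configuration parameters, each with values in $\{0,1,\dots,q\}$, where $0$ is the default. Let $|u|$ be the number of nonzero parameters of $u$. All variances equal $\sigma^2$.

The means depend on a hidden vector $z\in\{1,\dots,q\}^{2n}$ and a hidden index $f\in\{0,\dots,2n\}$. Let $z^{(i)}=(z_1,\dots,z_i,0,\dots,0)$, and let $p(u)$ be the length of the longest common prefix of $u$ and $z$. Define

$$
\frac{\mu_u}{\delta}=4\left\lfloor\frac{\min\{p(u),f\}}2\right\rfloor-|u|
+2\cdot\mathbf 1\left[u=z^{(i)}\text{ for an odd }i\le f\right]. \tag{2}
$$

For $i\le f$, the mean of $z^{(i)}$ is $i\delta$. Every other configuration improves by at least $\delta$ when its last nonzero parameter is reset, because this leaves the first term of (2) unchanged. Hence the system is unimodal: $z^{(f)}$ is the best configuration, and any other can be improved by at least $\delta$ by changing one parameter. All means lie in $[-2n\delta,2n\delta]$.

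Let $\mathcal T$ be the tree of configurations whose nonzero parameters form a prefix, where the parent is obtained by resetting the last nonzero parameter. Its maximum degree is $D$, and its only locally best configuration is $z^{(f)}$.

### 3.2 Results

**THEOREM 3.** *Assume (1). Consider $r$-run algorithms that may measure any configuration in $\{0,\dots,q\}^{2n}$ and that select $z^{(f)}$ with probability at least $1-\alpha$ for all $(z,f)$. The optimal worst-case expected measurement time of these algorithms is $\Theta(\Psi_r)$.*

The upper bound follows by applying Theorem 2 to $\mathcal T$. The lower bound implies Theorem 1.

The important feature of (2) is that parameters are rewarded in pairs. A correct value of parameter $2t-1$ is visible at only one configuration, $z^{(2t-1)}$, unless parameter $2t$ is also correct. Similar configurations therefore cannot stand in for it. An algorithm that overlooks it must either measure the $q$ candidates again or search among $q^2$ pairs. Either remedy is affordable only if the preceding measurements make it rare, and repeating this argument for each run yields the iterated logarithm.

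## 4. PROOFS

### 4.1 The lower bound

Fix an algorithm as in Theorem 3, and draw $z$ uniformly. Let $\Pr_f$ and $\mathbb E_f$ refer to the joint law of $z$ and the execution when the hidden index is $f$. We use a standard change of measure, in which the history includes $z$ and the algorithm's random seed.

**LEMMA 1.** *Let $\sigma\Delta_i$ be the difference between the means under $f'$ and $f$ of the configuration that gives the $i$-th sample. Let $\tau$ be a stopping time. Let $E$ be an event determined by time $\tau$, on which $\tau<\infty$ and $\sum_{i\le\tau}\Delta_i^2\le M$. Then $\Pr_{f'}(E)\ge e^{-M}\Pr_f(E)^2$.*

*Proof.* Let $Z_i$ be the $i$-th sample standardized under $f$. The likelihood ratio is $R=\exp\sum_{i\le\tau}(\Delta_iZ_i-\Delta_i^2/2)$. On $E$,

$$
R^{-1}\le e^M\exp\sum_{i\le\tau}(-\Delta_iZ_i-\Delta_i^2/2).
$$

The last exponential is a stopped nonnegative martingale that starts at one, so $\mathbb E_f[R^{-1};E]\le e^M$. By Cauchy–Schwarz, $\Pr_f(E)^2\le\mathbb E_f[R;E]\,\mathbb E_f[R^{-1};E]\le e^M\Pr_{f'}(E)$. ∎

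#### 4.1.1 Dividing the time into stages

Let $\lambda=4\delta^2/\sigma^2\le1$. Write the expected measurement time under $\Pr_{2n}$ as $cnq/(2\lambda)$, where we may assume $c<\infty$. Our main task is to prove $c=\Omega(\ln^{(r)}(m/\alpha))$.

Let $\mathcal R_t=\{u:p(u)\ge2t-2\}$. For $1\le t\le n$, let $Y_t$ be the number of samples from $\mathcal R_t\setminus\mathcal R_{t+1}$. Call stage $t$ *cheap* if $\mathbb E_{2n}[Y_t]\le cq/\lambda$. At least $n/2$ stages are cheap.

Fix a cheap stage $t$, and write $\Pr$ and $\mathbb E$ for $\Pr_{2t-2}$ and $\mathbb E_{2t-2}$. The *candidates* are the $q$ children of $z^{(2t-2)}$ in $\mathcal T$, and the *true candidate* is $z^{(2t-1)}$. Under $\Pr$, the values $z_{2t-1},\dots,z_{2n}$ are independent of the earlier values and the execution. In particular, the true candidate is uniform given these.

By (2), changing $f$ from $2t-2$ to $2t-1$ affects only the true candidate, for which $\Delta^2=\lambda$. Changing $f$ to $2n$ has the same effect there, and otherwise affects only $\mathcal R_{t+1}$. If $p(u)=2t-2+i$ with $i\ge2$, then $4\lambda\le\Delta^2\le i^2\lambda$.

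Let $N$ be the number of samples from $\mathcal R_t$. Among the first $\min\{s,N\}$ of them, define:

- $K(s)$ as $\lambda$ times the number from the true candidate;
- $V(s)$ as the sum of $\Delta_i^2$, for $f'=2n$, over those from $\mathcal R_{t+1}$.

Write $K=K(\infty)$. By independence and $q\ge64$,

$$
\mathbb E[K(s)]\le\frac{\lambda s}q,\qquad
\mathbb E[V(s)]\le\lambda s\sum_{i\ge2}i^2q^{-i}\le\frac{5\lambda s}{q^2}. \tag{3}
$$

**LEMMA 2.** *Let $yq\ge M\ge1$ and $s=\lceil yq/\lambda\rceil$. Then $\lambda s\le2yq$, $\Pr(V(s)>M)\le10y/(qM)$, and*

$$
\Pr\big(N\ge s,\ K(s)\le M\big)\le e^M\sqrt{2c/y}+\frac{10y}{qM}.
$$

*Proof.* The first claim follows from $\lambda\le1\le yq$, and the second from (3) and Markov's inequality.

Let $E=\{N\ge s,\ K(s)\le M,\ V(s)\le M\}$. On $E$, at most $M/(4\lambda)\le s/4$ of the first $s$ samples from $\mathcal R_t$ lie in $\mathcal R_{t+1}$, so $Y_t\ge s/2$. Apply Lemma 1 at the time of the $s$-th sample from $\mathcal R_t$:

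$$
\frac{cq}\lambda\ge\frac s2\Pr\nolimits_{2n}(E)\ge\frac{yq}{2\lambda}e^{-2M}\Pr(E)^2.
$$

Solve for $\Pr(E)$ and add $\Pr(V(s)>M)$. ∎

#### 4.1.2 Bounds for any number of runs

Let $O_t$ be the event that $z^{(2t-2)}$ is selected. We have $\Pr(O_t)\ge3/4$ and $\Pr_{2t-1}(O_t)\le\alpha$. Lemma 1 gives, for every $M>0$,

$$
\Pr(O_t,\ K\le M)^2\le\alpha e^M. \tag{4}
$$

Take $M=\frac14\ln(1/\alpha)>\frac13$. Since $\alpha^{3/8}<0.6$, we get

$$
\Pr\left(K>\tfrac14\ln(1/\alpha)\right)\ge0.15 .
$$

The expected number of samples from all candidates is $q\,\mathbb E[K]/\lambda$. This proves the term $(\sigma^2/\delta^2)D\ln(1/\alpha)$ of the lower bound.

Next, use Lemma 2 with $y=1/64$ and $M=1$. By (3), $\Pr(K(s)>1/3)\le3/32$. Hence, with probability at least $0.05$, we have $K(s)\le1/3<K$, which implies $N\ge s$. Thus $0.05\le e\sqrt{128c}+10/64^2$, and

$$
c\ge10^{-6}. \tag{5}
$$

#### 4.1.3 The effect of limiting the runs

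Let $\bar c=\max\{c,1\}$ and $M_0=1$. For $j\ge1$, let

$$
\varepsilon_j=\frac{2^{-j}}{40},\qquad
y_j=\frac{2\bar c\,e^{2M_{j-1}}}{\varepsilon_j^2},\qquad
M_j=\frac{15y_j}{\varepsilon_j}.
$$

Then $M_1=30e^2\,80^3\,\bar c$ and $M_j\ge2M_{j-1}$. For $j\ge2$,

$$
M_j=8M_{j-1}e^{2M_{j-1}-2M_{j-2}}\le e^{3M_{j-1}}. \tag{6}
$$

**LEMMA 3.** *If $M_r\le q$, then $\Pr(K>M_r)\le1/20$.*

*Proof.* Say that a candidate *jumps at $j$* if its first $j-1$ runs contain at most $M_{j-1}/\lambda$ samples and its first $j$ runs contain more than $M_j/\lambda$. If $K>M_r$, then the true candidate jumps at some $j\le r$, because it has at most $r$ runs.

Fix $j$, and let $s=\lceil y_jq/\lambda\rceil$. A candidate that jumps at $j$ has a $j$-th run longer than $M_j/(2\lambda)$. Runs do not overlap, so at most $1+2\lambda s/M_j$ such runs begin within the first $s$ samples from $\mathcal R_t$. The true candidate owns one of these with probability at most $1/q+4y_j/M_j$.

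If instead the true candidate jumps at $j$ in a run that begins later, then $N\ge s$ and $K(s)\le M_{j-1}$. By Lemma 2, this has probability at most $\varepsilon_j+10y_j/q$.

Since $q\ge M_j$ and $y_j\ge1$, the two bounds add to at most $\varepsilon_j+15y_j/M_j=2\varepsilon_j$. Summing over $j$ proves the lemma. ∎

Put $M=M_r$. We claim that

$$
\Lambda\le5M. \tag{7}
$$

If $M>q$, this follows from $\Lambda\le2D$. So suppose that $M\le q$. Lemma 3 and (4) give $0.49\le\alpha e^M$, and hence $\ln(1/\alpha)\le M+1$.

To bound $m$, let $y=800\bar c\,e^{2M}\le e^{3M}$. If $y>q$, then $q\le e^{3M}$. Otherwise, for $s=\lceil yq/\lambda\rceil$, Lemma 2 gives

$$
\Pr(V(s)>M)\le\tfrac1{20},\qquad \Pr(N\ge s,\ K\le M)\le\tfrac1{10}.
$$

Together with Lemma 3, these yield

$$
\Pr\big(O_t,\ N<s,\ K\le M,\ V(s)\le M\big)\ge\tfrac34-\tfrac1{20}-\tfrac1{10}-\tfrac1{20}>\tfrac12 .
$$

Lemma 1, applied at termination, now shows that $\Pr_{2n}(O_t)\ge e^{-2M}/4$. This holds for every cheap stage. Under $\Pr_{2n}$ the events $O_t$ are disjoint errors, so $ne^{-2M}/8\le\alpha$, and $n\le e^{3M}$.

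In both cases $m\le8\min\{n,q\}\le8e^{3M}$. Therefore $\Lambda\le\ln8+4M+1\le5M$, which is (7).

By (6), $\ln(5M_j)\le5M_{j-1}$ for $j\ge2$. Taking $r-1$ logarithms in (7) gives $\ln^{(r)}(m/\alpha)\le5M_1$, and $M_1=O(c)$ by (5). This completes the lower bound in Theorem 3 and proves Theorem 1. ∎

### 4.2 The upper bound

#### 4.2.1 A single trial

Draw in advance an independent *entry* for each trial. It consists of all block means, the bonus, and the *pointer*, which is the trial (if any) that line 13 will call. The collection $\omega$ of entries is the *table*. Whether a trial is performed, and against which threshold, does not depend on its own entry.

Call trial $(u,\ell)$ *low* if some block mean is below $\mu_u-\gamma_\ell$. Call it *accurate* if its score is within $\gamma_\ell$ of $\mu_u$. Three facts follow directly from the bars.

- **(F1)** A success raises $\theta$ by more than $2\gamma$. A trial that fails against one threshold fails against all larger ones. Every trial fails against any threshold at least as large as its score.
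- **(F2)** If $\mu_u\ge\theta+a_{\ell+1}$ and the trial is not low, it succeeds against $\theta$, with score at least $\mu_u-\gamma_\ell$.
- **(F3)** If the trial is accurate and succeeds against $\theta$, then $\mu_u\ge\theta+a_\ell$.

**LEMMA 4.** *Trial $(u,\ell)$ has the following properties.*

*(a) It is low with probability at most $e^{-15h_\ell}$.*

*(b) For $k\ge1$, its score exceeds $\mu_u+k\gamma_\ell$ with probability at most $e^{D/4-4Dk}$. It is inaccurate with probability at most $e^{-3D}$.*

*(c) It uses at most $10Db_\ell$ samples. Against any fixed threshold, $\mathbb E[\text{samples used};\text{ failure}]=O(b_\ell)$.*

*Proof.* (a) The normal tail bound gives $\sum_{i\ge0}e^{-16h_\ell8^i}\le e^{-15h_\ell}$.

(b) The error $Z$ of the last block mean has variance at most $\gamma_\ell^2/(32D)$. With $\beta=4D/\gamma_\ell$,

$$
\Pr(Z+\xi>k\gamma_\ell)\le e^{-\beta k\gamma_\ell}\,\mathbb E[e^{\beta Z}]\le e^{D/4-4Dk}.
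$$

For the second claim, take $k=1$ and add $\Pr(Z<-\gamma_\ell)\le e^{-16D}$.

(c) Blocks $0,\dots,i$ contain at most $\frac87 8^ib_\ell$ samples, which gives the first claim. For the second, condition on $\xi$. The bars of blocks $i$ and $i+1$ differ by $2^{-i-1}\gamma_\ell$. If $\mu_u+\xi$ is below their midpoint, passing block $i$ requires a deviation of at least $2^{-i-2}\gamma_\ell$. Otherwise, failing block $i+1$ requires such a deviation. Thus the trial fails at block $i+1$ with probability at most $e^{-2^i}$, and $\sum_i8^ie^{-2^i}<\infty$. ∎

#### 4.2.2 Epochs

Each success starts an *epoch*, which lasts until the next success. Its *center* and *threshold* are the new values of $v$ and $\theta$. We may give every epoch its own independent radius $\rho$, which is unused if a probe ends the epoch before line 03. An epoch *clears* radius $j\ge1$ when all calls for its listed trials in $B(v,j)$ have returned without a success.

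The *unstopped execution* uses $\rho=\infty$ throughout. It depends only on $\omega$, and the real execution is an initial part of it. The *depth* $d_t\in\{0,1,\dots,\infty\}$ of its $t$-th epoch is the largest radius cleared, or zero if there is none. The *weight* of that epoch is

$$
W_t=\prod_{t'<t}(1-\varphi_{d_{t'}}).
$$

Given $\omega$, PHC reaches epoch $t$ with probability $W_t$ and stops there with probability $W_t\varphi_{d_t}$. In particular,

$$
\sum_tW_t\varphi_{d_t}=1. \tag{8}
$$

#### 4.2.3 Measurement time

All counts in this subsection refer to the real execution.

By (8), the expected number of epochs reached that have depth at least $j$ is at most $1/\varphi_j$. Hence at most $1+T/D^2$ epochs clear radius one, in expectation. The expected number that enter outer phase $j$ is at most

$$
\frac{1-\varphi_{j-1}}{\varphi_{j-1}}\le\frac T{D^{2j-2}}. \tag{9}
$$

That phase lists at most $D^j$ configurations. So the outer phases that are entered list at most $2T$ configurations in total, in expectation.

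Let $H$ be the expected number of trials, $S$ that of successes, and $Q$ that of trials which are inaccurate or are probes. All are finite. Accurate scores lie in an interval of length $(16T+2)\gamma$, so (F1) allows at most $8T+2$ accurate successes. Therefore

$$
Q\le(e^{-3D}+D^{-4})H,\qquad S\le8T+2+Q,\qquad H\le1+r(D+1)S+2rT+Q.
$$

Using $r\le D$ and (1), we obtain $H\le18D^2T+H/10$. It follows that

$$
H\le20D^2T,\qquad Q\le40T/D^2,\qquad S\le9T. \tag{10}
$$

Let $A_\ell$ be the expected number of epochs that enter inner phase $\ell$. Then $A_1\le9T$. We claim that, for $\ell<r$,

$$
A_{\ell+1}\le1+41T/D^2+18Te^{-15h_\ell}. \tag{11}
$$

The first two terms cover epochs that clear radius one, and epochs that are ended by a probe or an inaccurate trial.

Any other epoch that enters phase $\ell+1$ ends with an accurate success $(u,\ell')$, where $\ell'>\ell$ and $u\in B(v,1)$. By (F3), $\mu_u\ge\theta+a_{\ell+1}$, where $\theta$ is the threshold of the epoch. Trial $(u,\ell)$ was performed earlier, against a threshold at most $\theta$. So it was *promising*, meaning that the inequality in (F2) held when it was performed. It was also low, since otherwise it would have raised the threshold above $\theta$. Different epochs give different $u$, because (F3) rules out a second accurate success of one configuration.

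A promising trial succeeds unless it is low, so the expected number of promising trials is at most $2S\le18T$. Lemma 4(a) now gives (11).

Let $b=\sum_\ell b_\ell$. At most one listed trial succeeds in an epoch. By Lemma 4(c), each entry into inner phase $\ell$ therefore costs $O(Db_\ell)$ in expectation, apart from probes. By (9) and (10), the outer phases and the probes cost $O(Tb)$ in total. Including the first trial, the expected measurement time is

$$
O\left(DTb_1+DT\sum_{\ell<r}e^{-15h_\ell}b_{\ell+1}+Db+Tb\right). \tag{12}
$$

In units of $\sigma^2/\delta^2$, we have $b_1=O(h_1)$, $b_r=O(\Lambda)$, and $b_\ell=O(4^\ell h_\ell)=O(h_\ell^3)$. The sum in (12) is thus $O(\sum_\ell e^{-12h_\ell})=O(1)$. Also $b_\ell=O(h_{\ell+1})$ for $\ell<r$, so $b=O(\Lambda)$. Since $\Lambda\le2D$ and $\Lambda\le T+\ln(1/\alpha)$, expression (12) is $O(\Psi_r)$.

#### 4.2.4 Error probability

We now work with unstopped executions. Let $x_w$ denote trial $(w,r)$. If $x_w$ starts an epoch of weight $W$ and depth $d$, define $X_w(\omega)=W\varphi_{d+1}$. Otherwise let $X_w(\omega)=0$.

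Put $\kappa=\min\{D^2,T\}\le m^2$. Then $T\varphi_1=\kappa$, and $\varphi_{d+1}\le\varphi_1+\kappa\varphi_d$ for all $d$. Since $\mathbb E\sum_tW_t=S$, (8) and (10) give

$$
\sum_w\mathbb E[X_w]\le S\varphi_1+\kappa\le10\kappa. \tag{13}
$$

The next lemma charges a stop at $v$ to a neighbor of $v$.

**LEMMA 5.** *Suppose that, under $\omega$, trial $x=(v,\ell)$ starts an epoch with threshold $\theta$, weight $W$, and depth $d\ge1$. Let $w$ be a neighbor of $v$. Obtain $\omega'$ from $\omega$ as follows.*

*(i) Change the block means and bonus of $x_w$ so that all its readings are at least $\theta+8\gamma$.*

*(ii) Either keep the entry of $x$, or replace it by one with score at most $\theta$ and pointer $x_w$.*

*Then $X_w(\omega')\ge W\varphi_d$.*

*Proof.* Let $\Gamma$ be the set of trials performed under $\omega$ by the time this epoch clears radius $d$. If $d=\infty$, take all trials ever performed. The set $\Gamma$ contains every trial of every configuration in $B(v,d)$, including $x_w$. It is closed under pointers in both tables. Under $\omega$, each of its trials either failed against a threshold at most $\theta$ or succeeded with score at most $\theta$. By (F1) and (ii), every trial in $\Gamma\setminus\{x_w\}$ fails under $\omega'$ against any threshold at least $\theta$.

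The two executions agree until an altered entry is first used. This happens before the epoch of $x$ clears radius one, because $x_w$ is performed before then. At that moment the threshold is at most $\theta$, and every radius cleared so far belongs to an epoch that precedes the epoch of $x$ under $\omega$. If the first altered entry is that of $x$, then the threshold remains at most $\theta$ after $x$, and $x_w$ is performed next.

In either case, $x_w$ is performed under $\omega'$ against a threshold at most $\theta$, before any further radius is cleared. It succeeds by (i). It therefore starts an epoch with weight at least $W$ and threshold above $\theta$.

All trials in $B(w,d-1)\subseteq B(v,d)$ belong to $\Gamma$. So do all probes arising from them or from $x_w$. None of these can succeed, so the new epoch has depth at least $d-1$. ∎

Say that $w$ *refutes* an epoch if the epoch has depth at least one and its center $v$ is a neighbor of $w$ with $\mu_w\ge\mu_v+16\gamma$. The error probability of PHC is the expected sum of $W_t\varphi_{d_t}$ over refuted epochs. We split these epochs according to their threshold $\theta$.

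**Case (i): $\theta\le\mu_v+\gamma$.** Let $U_w(\omega)$ be the sum over epochs of this kind that $w$ refutes, and suppose that $U_w(\omega)>0$. For each such epoch, $x_w$ was performed against a threshold at most $\theta\le\mu_w-15\gamma$, and it did not raise the threshold above $\theta$. By (F2), $x_w$ is low.

Replace its block means and bonus by any values for which it is not low, and call the result $\omega'$. All its readings are now at least $\theta+14\gamma$. By Lemma 5, each term of $U_w(\omega)$ is at most $X_w(\omega')$.

There are at most $rD\le D^2$ terms, since each comes from a different trial of a neighbor of $w$. Their sum is also at most the weight of the first of these epochs, which is at most $X_w(\omega')/\varphi_1\le TX_w(\omega')$. Hence $U_w(\omega)\le\kappa X_w(\omega')$.

Average over the old values, the new values, and the rest of the table. This gives

$$
\Pr(x_w\text{ is not low})\,\mathbb E[U_w]\le\kappa\Pr(x_w\text{ is low})\,\mathbb E[X_w].
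$$

By Lemma 4(a) and (13), this case contributes at most

$$
20\kappa^2e^{-15\Lambda}\le20m^4(\alpha/m)^{15}\le\alpha/2.
$$

**Case (ii): $\mu_v+k\gamma<\theta\le\mu_v+(k+1)\gamma$ for an integer $k\ge1$.** Fix $w$, $k$, and a trial $x=(v,\ell)$ of a neighbor of $w$. Let $U_{x,w,k}=W\varphi_d$ if $x$ starts such an epoch and $w$ refutes it, and let it be zero otherwise. It is nonzero only if the score of $x$ exceeds $\mu_v+k\gamma$. By Lemma 4(b), this has probability at most $e^{D/4-4Dk}$.

Consider two independent events:

- $G$: trial $x$ is accurate and has pointer $x_w$. Its probability is at least $D^{-5}/2$.
- $G_k$: trial $x_w$ is not low and has a bonus in $[(k-1)\gamma,k\gamma)$. Its probability is at least $e^{-4D(k-1)}/2$.

Suppose that $U_{x,w,k}(\omega)>0$. Replace the entry of $x$, and the block means and bonus of $x_w$, by any values satisfying $G$ and $G_k$. The new score of $x$ is at most $\mu_v+\gamma<\theta$. The new readings of $x_w$ are at least $\mu_v+(k+14)\gamma\ge\theta+13\gamma$. Lemma 5 applies, and averaging as before gives

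$$
\mathbb E[U_{x,w,k}]
\le\frac{e^{D/4-4Dk}}{\Pr(G)\Pr(G_k)}\,\mathbb E[X_w;G_k]
\le4D^5e^{-15D/4}\,\mathbb E[X_w;G_k].
$$

For fixed $w$, the events $G_k$ are disjoint, and there are at most $D^2$ choices of $x$. By (13) and (1), this case contributes at most

$$
40D^9e^{-15D/4}\le e^{-D}/2\le\alpha/2.
$$

The two cases together bound the error probability by $\alpha$. This proves Theorem 2 and the upper bound in Theorem 3. ∎

## 5. CONCLUSION

Measuring each configuration once, as QOG does, leaves the worst-case order of selection from a list unchanged, but it slows down hill climbing. Under (1) and for fixed $\alpha$, the overhead with $r$ runs per configuration is $\Theta(\ln^{(r)}(\min\{D,T\}/\alpha))$. No method of guessing removes it, even for unimodal systems, and it stops growing once the number of steps exceeds the number of neighbors.

Our analysis assumes independent normal samples and known bounds on the variance and on the range of the means. It does not count time for warmups or configuration changes. The constants in PHC were chosen for the proof, and we have not tested it on a real system. Sharp constants, unknown variances, and error probabilities below $e^{-D}$ remain open.
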